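# DENSITY QUANTILE ESTIMATION UNDER ARBITRARILY SLOW φ-MIXING

Claude

*Autonomous unpublished manuscript*

*SUMMARY.* Consider a strictly stationary φ-mixing sequence whose continuous marginal distribution function has $k\ge2$ continuous derivatives and a positive density near the quantiles of interest. Nothing is assumed about joint densities. Put $\beta=(k-1)/(2k-1)$. However slowly $\phi(n)$ tends to zero, Babu's density quantile estimator keeps the error $n^{-\beta}$ of the independent case in every $L^r$ norm, $r<\infty$, and at every point outside a set of Hausdorff dimension zero. Now let $\phi(n)\le\omega(n)$, where $\omega$ decreases to zero and $\omega(n)\ge1/n$. The minimax error at a prescribed point is of order $n^{-\beta}$ if and only if $\omega(n)=O((\log n)^{-1/2})$. For the uniform norm the critical order is $\log\log n/(\log n)^{1/2}$. The bound $\omega$ guarantees the central limit theorem with norming $\sqrt n$ for all square integrable functions, or weak convergence of the empirical process, if and only if $\sum j^{-1/2}\omega(2^j)<\infty$.

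*AMS subject classification* : 62G07, 62G30, 62C20, 60F05, 60G10.

*Key words and phrases* : Density quantile function, φ-mixing, minimax error, growth of variances, central limit theorem.

## 1. Introduction

Parzen (1979) proposed describing a distribution function $F$ with density $f$ through its density quantile function $f(F^{-1}(p))$. Babu (1986) estimated the reciprocal of this function by a linear combination of order statistics. For independent observations his error is of order $n^{-\beta}$ at a point and $n^{-\beta}(\log n)^{1/2}$ uniformly on an interval. For φ-mixing observations with $\sum\phi^{1/2}(n)<\infty$ he obtained the almost sure uniform bound $n^{-\beta}\log n$, with no other condition on the joint laws. We ask how fast $\phi(n)$ really has to decrease.

Related results on densities and quantiles also impose decay conditions on the mixing coefficients; see Viennet (1997), Zhao and Lin (2013) and Yang, Hu and Wang (2019). As far as we know, the weakest condition on $\phi$ that has been shown to give variances of order $n$ is that of Ibragimov (1975),
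$$\sum\phi^{1/2}(2^j)<\infty .$$
It also gives the central limit theorem and weak convergence of the empirical process; see Bradley (1981), Shao and Yu (1996) and Merlevède, Peligrad and Utev (2006). For $\phi(n)=(\log n)^{-\gamma}$ it requires $\gamma>2$. It is inherited from the condition $\sum\rho(2^j)<\infty$ on maximal correlations, which is essentially sharp for ρ-mixing (Bradley, 1987).

For φ-mixing much less is needed, and the exact requirement depends on the question. Call $\omega$ a *rate* if it is non-increasing on $[1,\infty)$, tends to zero and satisfies $1/t\le\omega(t)\le1$. A sequence *has rate* $\omega$ if it is strictly stationary and $\phi(n)\le\omega(n)$ for all $n$. Every stationary φ-mixing sequence has some rate. Our results are as follows, the first three being under the smoothness conditions of Section 2.

| Property of the independent case | Requirement on $\omega$ |
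|---|---|
| Error $n^{-\beta}$ in $L^r$, and off a set of dimension zero | None |
| Minimax error $n^{-\beta}$ at a given point | Holds if and only if $\omega(n)\sqrt{\log n}$ is bounded |
| Minimax uniform error $(\log n/n)^\beta$ | Holds if $\omega(n)\sqrt{\log n}/\log\log n\to0$; fails if this ratio is unbounded |
| $\sqrt n$ central limit theorem in $L^2$; convergence of the empirical process | Each holds if and only if $\sum j^{-1/2}\omega(2^j)<\infty$ |

Section 2 gives the upper bounds, Section 3 the minimax bounds, and Section 4 the central limit theorem.

Two facts lie behind these results. First, correlations on different dyadic time scales are nearly independent pieces of evidence of dependence, so a single mixing coefficient restricts them jointly (Lemma 2). This was suggested by the square summability criterion for absolute regularity of Gaussian sequences (Ibragimov and Rozanov, 1978, Chapter IV). Second, only a few disjoint sets can have inflated variances (Lemma 4).

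We now fix notation and prove these facts. Let $\{X_t,\ t\in\mathbb Z\}$ have rate $\omega$. Here $M_t=\sigma(X_s:s\le t)$ and
$$\phi(n)=\sup\{|P(A\mid B)-P(A)|:\ B\in M_0,\ P(B)>0,\ A\in\sigma(X_s:s\ge n)\}.$$
The constants $c,C>0$, and those implied by $\ll$, may depend on $\omega$ and other fixed parameters. They do not depend on the law of the sequence.

We use the following standard properties (Bradley, 2005). The joint law of $(X_s)_{s\le0}$ and $(X_s)_{s\ge n}$ is within $\phi(n)$ of the product law in total variation. Functions of these two vectors have correlation at most $2\phi^{1/2}(n)$. The coefficient of a family of independent sequences is at most the sum of their coefficients.

For square integrable $g,g'$ put
$$S_m(g)=\sum_{t=1}^m\big(g(X_t)-Eg(X_0)\big),\qquad v(g,m)=\max_{1\le l\le m}l^{-1}ES_l(g)^2,$$
$$s_j(g)=2^{-j}ES_{2^j}(g)^2,\qquad c_j(g,g')=2^{-j}\operatorname{Cov}\Big(\sum_{-2^j<t\le0}g(X_t),\sum_{0<t\le2^j}g'(X_t)\Big).$$
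Stationarity, binary expansion and Minkowski's inequality give
$$s_{j+1}(g)-s_j(g)=c_j(g,g),\qquad v(g,m)\le12\max_{2^j\le m}s_j(g).\tag{1}$$
On moving the second block $d\le2^j$ places to the right, we get
$$|c_j(g,g)|\le2\big(\omega(d)^{1/2}+(d2^{-j})^{1/2}\big)\,v(g,2^j).\tag{2}$$
With $d=\lceil2^{j/2}\rceil$ the factor in brackets tends to zero. So for every $\varepsilon>0$,
$$v(g,m')\ll(m'/m)^\varepsilon\,v(g,m),\qquad m'\ge m\ge1.\tag{3}$$

The first lemma rests on the stopping argument of Peligrad (1985).

**Lemma 1 :** *Let $|g|\le B$.*

(i) *For $x\ge1$, almost surely*
$$P\Big(\max_{l\le m}|S_l(g)|>C\big(\sqrt{m\,v(g,m)\,x}+Bx\big)\ \Big|\ M_0\Big)\le e^{-x}.$$

(ii) *Let $E|g(X_0)|\le\mu$, $m\le B/\mu$ and $N=B^{-1}\sum_{t=1}^m|g(X_t)|$. Then $E(N^4\mid M_0)\ll1$ and $v(g,m)\ll B\mu$. If $g$ is an indicator and $B=1$, then $EN^4\ll m\mu$.*

*Proof* : Let $\Sigma_l=\sum_{t=1}^ly(X_t)$ with $|y|\le2B$, and suppose that $P(|\Sigma_l|>u)\le1/8$ for $l\le m$. Fix $d$ with $\omega(d)\le1/8$ and put $u'=u+2dB$. Dropping the first $d$ terms, we find $P(|\Sigma_l|>u'\mid M_0)\le1/4$.

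Apply this bound to the part of the sum which follows the first passage of $|\Sigma_l|$ over $2u'$. It yields
$$\tfrac34P\big(\max_{l\le m}|\Sigma_l|>2u'\mid M_0\big)\le P(|\Sigma_m|>u'\mid M_0)\le\tfrac14 .$$
By restarting at successive passages, the maximum exceeds $r(2u'+2B)$ with conditional probability at most $3^{-r}$, $r=1,2,\dots$. Hence
$$E\Big(\exp\big(\max_{l\le m}|\Sigma_l|/(C(u+B))\big)\ \Big|\ M_0\Big)\le2.\tag{4}$$

Part (i) is trivial for $x\ge m$. Otherwise cut the sum into at most $\lceil x\rceil$ blocks of length at most $2m/x$. By Chebyshev's inequality, (4) holds for each block with $u=4(m\,v(g,m)/x)^{1/2}$. Multiply these conditional bounds and use Markov's inequality.

For (ii), take $y=|g|$ and $u=8B$ in (4). This gives the first claim. For $l\le m$ it follows that
$$E\Big(\sum_{t\le l}|g(X_t)|\Big)^2\le2\sum_{t\le l}E\Big(|g(X_t)|\,E\Big(\sum_{t\le s\le l}|g(X_s)|\ \Big|\ M_t\Big)\Big)\ll lB\mu .$$
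For the last claim, condition at the first $t$ with $g(X_t)=1$. Such a $t\le m$ exists with probability at most $m\mu$. ∎

**Lemma 2 :** *There is $i_0$, depending only on $\omega$, with the following property. Let $i,J\ge i_0$. For $i\le j<i+J$ let $v(g_j,2^j)\le1$ and $|g_j|\le J^{1/100}2^{j/2}$. Then*
$$\sum_{j=i}^{i+J-1}|c_j(g_j,g_j)|\ll\omega(2^{i/2})\sqrt J+J^{-1/3}+2^{-i/4}.$$

*Proof* : Put $d=\lceil2^{i/2}\rceil$, $\omega_*=\omega(2^{i/2})$ and $\bar g_j=g_j-Eg_j(X_0)$. We use two stationary laws for a sequence of pairs $(X_t,X'_t)$. Under $P$, $X'_t=X_{t+d}$. Under $Q$, $X'$ is an independent copy of $X$. Let
$$A_j=2^{-j/2}\sum_{-2^j<t\le0}\bar g_j(X_t),\qquad B_j=2^{-j/2}\sum_{0<t\le2^j}\bar g_j(X'_t).$$
The two laws of the whole family $(A_j,B_j)_j$ differ by at most $\omega_*$ in total variation. If $\tau$ denotes the shift, then under either law
$$\|A_j\circ\tau^s-A_j\|_2,\ \ \|B_j\circ\tau^s-B_j\|_2\le2(s2^{-j})^{1/2}.\tag{5}$$
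In particular $\sum_j|E_PA_jB_j-c_j(g_j,g_j)|\ll2^{-i/4}$. It is therefore enough to bound $\sum_j|E_PA_jB_j|$.

We first show that distant scales are nearly independent, under either law. Let $U$ be a function of the pairs with $|t|\le2^j$, and put $U_l=U\circ\tau^{l2^{j+2}}$. These variables depend on stretches of the underlying sequences which are at least $2^j$ apart. For large $i_0$, the sums of two adjacent groups of them have correlation at most $2/5$. So doubling the number of terms multiplies the variance by at most $2.8<2^{3/2}$. If $R$ is a power of 2, the mean of $U_0,\dots,U_{R-1}$ thus has variance at most $R^{-1/2}\|U\|_2^2$. Averaging the identity $\operatorname{Cov}(U,G)=\operatorname{Cov}(U_l,G\circ\tau^{l2^{j+2}})$ over $l<R$, we obtain for any real or complex $U,G\in L^2$, with $U$ as above,
$$|\operatorname{Cov}(U,G)|\le\|U\|_2\Big(R^{-1/4}\|G\|_2+\max_{0\le s<R2^{j+2}}\|G\circ\tau^s-G\|_2\Big).\tag{6}$$
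With $R=2^{\lfloor l/2\rfloor}$, (5) and (6) give
$$|EB_jB_{j+l}|\ll2^{-l/8}.\tag{7}$$

Cut the range of $j$ into consecutive runs of length $\ell=\lceil\log^2J\rceil$, the last possibly shorter. Keep either the odd or the even runs. For the $\nu$-th run kept, put
$$Z_\nu=J^{-1/2}\sum_{j\text{ in the run}}\operatorname{sign}(E_PA_jB_j)\,A_jB_j .$$
Let $0\le t\le1$, $U=\exp(\mathrm itZ_\nu)$ and $G=\exp(\mathrm it\sum_{\nu'>\nu}Z_{\nu'})$, and let $j$ be the last index of run $\nu$. By (5),
$$\|G\circ\tau^s-G\|_2^2\le2\|G\circ\tau^s-G\|_1\ll(s2^{-j-\ell})^{1/2}.$$
So (6), with $R=2^{\lfloor\ell/2\rfloor}$, gives $|\operatorname{Cov}(U,G)|\ll2^{-\ell/8}\ll J^{-2}$. Removing the runs one at a time, we get under either law
$$E\exp\Big(\mathrm it\sum_\nu Z_\nu\Big)=\prod_\nu E\exp(\mathrm itZ_\nu)+O(1/J).\tag{8}$$

By Lemma 1, $\|Z_\nu\|_6\ll\eta$ under either law, where $\eta=\ell J^{1/50-1/2}$. Writing $\kappa_3$ for the third cumulant, we have
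$$\log E\exp(\mathrm itZ_\nu)=\mathrm itEZ_\nu-\tfrac12t^2\operatorname{Var}Z_\nu-\tfrac16\mathrm it^3\kappa_3(Z_\nu)+O(\eta^4).\tag{9}$$
Now $E_QZ_\nu=0$, and by (7)
$$\sum_\nu\operatorname{Var}_QZ_\nu\le J^{-1}\sum_{j,j'}|EA_jA_{j'}|\,|EB_jB_{j'}|\ll1 .$$
Hence the product in (8) is bounded away from zero under $Q$.

Let $D(t)$ be the sum over $\nu$ of (9) under $P$, minus the same sum under $Q$. By (8) and the total variation bound, $|e^{D(t)}-1|\ll\omega_*+1/J$. For large $i_0$ this is below $1/2$ on all of $[0,1]$. As $D$ is continuous and $D(0)=0$, it follows that $|D(1)|\ll\omega_*+1/J$.

The Cauchy–Schwarz inequality gives $|E_PZ_\nu^r-E_QZ_\nu^r|\ll\omega_*^{1/2}\eta^r$ for $r\le3$. So the third cumulants differ by $O(\omega_*^{1/2}\eta^3)$. Taking the imaginary part of $D(1)$, we find
$$\sum_\nu E_PZ_\nu\ll\omega_*+J^{-1}+J\eta^3\omega_*^{1/2}+J\eta^4\ll\omega_*+J^{-5/6}.$$
Multiply by $\sqrt J$ and add the bounds for the odd and the even runs. ∎

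**Lemma 3 :** *Let $i,J\ge i_0$ and $\Lambda=\omega(2^{i/2})\sqrt J$. If $v(g,2^i)\le V$ and $g^2\le2^iV$, then $v(g,2^{i+J})\ll Ve^{C\Lambda}$.*

*Proof* : Put $V_j=\max(V,s_0(g),\dots,s_j(g))$ and $g_j=g/\sqrt{12V_j}$. By (1), these functions satisfy the conditions of Lemma 2, and $\log(V_{j+1}/V_j)\le12|c_j(g_j,g_j)|$. Sum over $j$, starting from $V_i=V$. ∎

The next proof uses a dyadic recursion of the kind found in Peligrad and Utev (2005).

**Lemma 4 :** *Let $i,J,\Lambda$ be as in Lemma 3. Let $E_1,E_2,\dots$ be disjoint sets with $P(X_0\in E_\nu)=2^{-i}$, and put $w_\nu^2=2^iv(1_{E_\nu},2^{i+J})$. Then $w_\nu\ll e^{C\Lambda}$ for all $\nu$. Moreover, there is a constant $C_1$ such that*
$$\#\{\nu:w_\nu>C_1\}\ll J^8e^{C\Lambda}.$$

*Proof* : Let $g_\nu=2^{i/2}1_{E_\nu}$. Lemma 1(ii) gives $v(g_\nu,2^i)\le C_0$ for a constant $C_0\ge1$. The first claim follows from Lemma 3.

Put $C_1=\sqrt{12}(\sqrt{C_0}+1)$. From now on $\nu$ ranges over the indices with $w_\nu>C_1$, and $D\ge1$ is their number. Let $g=\sum\alpha_\nu g_\nu$ with $\sum\alpha_\nu^2=1$. Then $|g|\le2^{i/2}$ and $E|g(X_0)|\le D^{1/2}2^{-i/2}$. Lemma 1(ii) gives $v(g,2^iD^{-1/2})\ll D^{1/2}$, and (3) with $\varepsilon=1/2$ gives $v(g,2^i)\ll D^{3/4}$. By Lemma 3,
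$$v(g,2^{i+J})\ll\Gamma,\qquad\text{where }\Gamma=D^{3/4}e^{C\Lambda}.$$

Lemma 1(i) now shows that $|E(S_{2^j}(g)\mid M_0)|^2\ll2^j\Gamma$ a.s. for $i\le j<i+J$. This holds simultaneously for a countable dense set of unit vectors $\alpha$. Taking the supremum over $\alpha$, and then the expectation, we get
$$\sum_\nu u_{\nu,j}^2\ll\Gamma,\qquad\text{where }u_{\nu,j}=2^{-j/2}\|E(S_{2^j}(g_\nu)\mid M_0)\|_2 .$$

Since $c_j(g_\nu,g_\nu)\le s_j(g_\nu)^{1/2}u_{\nu,j}$, we have $s_{j+1}(g_\nu)^{1/2}\le s_j(g_\nu)^{1/2}+u_{\nu,j}$. By (1) and the choice of $C_1$, each of our indices satisfies $\sum_ju_{\nu,j}>1$. Therefore
$$D\le\sum_\nu\Big(\sum_ju_{\nu,j}\Big)^2\ll J^2D^{3/4}e^{C\Lambda},$$
which is the second claim. ∎

## 2. Density quantile estimation with an arbitrary mixing rate

Fix an integer $k\ge2$, numbers $0<a'<a<b<b'<1$, and $L\ge2$. Put $\delta=1/(2k-1)$, so that $\beta=(k-1)\delta=(1-\delta)/2$.

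**Definition.** $\mathcal F$ is the class of continuous distribution functions $F$ which are $k$ times continuously differentiable on $[F^{-1}(a'),F^{-1}(b')]$, and which satisfy there $f=F'\ge1/L$ and $|F^{(j)}|\le L$ for $1\le j\le k$.

Write $Q=F^{-1}$ and $q=Q'=1/f(F^{-1})$. By Lemma 1 of Babu (1986), there is a function $H(y)$, equal to a polynomial times $e^{-y}$, such that $\int_0^\infty y^jH(y)\,dy$ is 1 for $j=0,1$ and 0 for $2\le j\le k$. Let $F_n$ be the empirical distribution function of $X_1,\dots,X_n$. For fixed $\gamma\ge0$ put $h=h_n=n^{-\delta}(\log n)^\gamma$ and
$$T_n(p)=\frac1{nh^2}\sum_{1\le l\le3nh\log n}\big(F_n^{-1}(p+l/n)-F_n^{-1}(p)\big)H\Big(\frac l{nh}\Big).$$
For $\gamma=0$ this is Babu's estimator. Let
$$\Delta_n(p)=|T_n(p)-q(p)|,\qquad\Lambda_n=\omega(n^{\delta/3})\sqrt{\log n}.$$
If $T_n(p)$ is truncated to $[1/L,L]$, its reciprocal estimates $f(F^{-1}(p))$ with error at most $L^2\Delta_n(p)$.

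**Theorem 1 :** *Let $\{X_t\}$ have any rate $\omega$, and let its marginal $F$ belong to $\mathcal F$.*

(i) *Let $\gamma=0$. Then $\big(\int_a^b\Delta_n(p)^r\,dp\big)^{1/r}=O_P(n^{-\beta})$ for $1\le r<\infty$. Also $\Delta_n(p)=O_P(n^{-\beta})$ for every $p\in[a,b]$ outside a set of Hausdorff dimension zero, which is non-random but depends on the law of the sequence.*

(ii) *Let $\gamma=0$. Then $\Delta_n(p)=O_P(n^{-\beta}e^{C\Lambda_n})$, uniformly in $p\in[a,b]$ and in the law of the sequence.*

(iii) *Let $\gamma\ge0$. The bound*
$$\sup_{a\le p\le b}\Delta_n(p)\ll h^{k-1}+(nh)^{-1/2}\big(\sqrt{\log n}+e^{C\Lambda_n}\big)$$
*holds with probability $1-O((\log n)^{-2})$, and almost surely for all large $n$.*

*Proof* : Let $V_n$ be the empirical distribution function of the uniform variables $F(X_t)$, and put $\alpha_n(t)=V_n(t)-t$. Then $F_n^{-1}=Q\circ V_n^{-1}$ a.s. For an interval $I$ let $g_I(x)=1_I(F(x))$.

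Fix a small $\varepsilon>0$. By (3), $v(g_I,n)\ll n^\varepsilon|I|$. Apply Lemma 1(i), with $x=5\log n$, to the intervals with end points in $n^{-1}\mathbb Z$, and use the monotonicity of $V_n$. Outside an event of probability $O(n^{-2})$ we get, for all $s,t$,
$$|\alpha_n(t)-\alpha_n(s)|\ll n^\varepsilon\big((|t-s|/n)^{1/2}+1/n\big).$$
In particular the jumps of $V_n$ are $O(n^{\varepsilon-1})$ and $\sup|\alpha_n|\ll n^{\varepsilon-1/2}$. Hence
$$V_n^{-1}(p)-p=-\alpha_n(V_n^{-1}(p))+O(n^{\varepsilon-1})=-\alpha_n(p)+O(n^{2\varepsilon-3/4}).$$
So, uniformly on a fixed neighbourhood of $[a,b]$,
$$F_n^{-1}(p)=Q(p)-q(p)\alpha_n(p)+O(n^{2\varepsilon-3/4}).\tag{10}$$

Insert (10) in $T_n(p)$. The terms in $Q$ form a Riemann sum, with mesh $1/(nh)$, of the function $h^{-1}(Q(p+hy)-Q(p))H(y)$, whose variation is bounded. By Taylor's formula and the moment conditions they equal $q(p)+O(h^{k-1})$. The remainder in (10) contributes $O(n^{2\varepsilon-3/4}/h)$. Replacing $q(p+l/n)$ by $q(p)$ costs $O(n^{\varepsilon-1/2})$. Both are $O(n^{-\beta})$ for small $\varepsilon$, because $0<\delta\le1/3$. Thus
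$$\Delta_n(p)\ll h^{k-1}+\frac1{nh^2}\sum_l|\alpha_n(p+l/n)-\alpha_n(p)|\,\Big|H\Big(\frac l{nh}\Big)\Big|.\tag{11}$$

Let $N=2^J$ and $N/2<n\le N$, and choose $i$ with $2^{-i}\le h_N<2^{1-i}$. Call the dyadic intervals $I_1,I_2,\dots$ of length $2^{-i}$ *cells*, and put
$$\Omega_\nu=(N2^{-i})^{-1/2}\max_{m\le N}\ \sup_{s,t\in\bar I_\nu}m|\alpha_m(t)-\alpha_m(s)|.$$
Let $\nu(p)$ be the index of the cell containing $p$. Since $|H(y)|\ll e^{-y/2}$, (11) gives
$$\Delta_n(p)\ll h^{k-1}+(nh)^{-1/2}\sum_{0\le l\le CJ}e^{-cl}\,\Omega_{\nu(p)+l}.\tag{12}$$

Suppose that $v(g_I,N)\le W_\nu^2|I|$ for all dyadic $I\subset I_\nu$ of length at least $1/N$. For $0\le l\le J-i$, apply Lemma 1(i) to the $2^l$ such intervals of length $2^{-i-l}$, with $x+2l$ in place of $x$. An initial segment of $I_\nu$ is a union of at most one dyadic interval of each length and a remainder of length at most $1/N$. The remainder is controlled by monotonicity. Summing over $l$, we get for $x\ge1$
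$$P\Big(\Omega_\nu>C\big(W_\nu\sqrt x+J(x+J)(N2^{-i})^{-1/2}\big)\Big)\le2e^{-x}.\tag{13}$$

Now apply Lemma 4 to the dyadic partition of each level from $i$ to $J$. For large $N$ we have $2^{i/2}\ge N^{\delta/3}$. We may therefore take $W_\nu=C_1$ for all but
$$D_J\ll J^9e^{C\Lambda_N}$$
*exceptional* cells, and $W_\nu=Ce^{C\Lambda_N}$ for these. Note that $\Lambda_N\ll\Lambda_n$ and $e^{\Lambda_N}=N^{o(1)}$. Since $N2^{-i}\gg N^{2/3}$, (13) gives $\|\Omega_\nu\|_r\ll W_\nu$. Together with (12) this proves (ii).

The integral over $[a,b]$ of the $r$-th power of the sum in (12) has expectation
$$\ll2^{-i}\sum_\nu W_\nu^r\ll1+2^{-i}N^{o(1)}\ll1 .$$
This proves the first part of (i). The points $p$ for which (12) involves an exceptional cell are covered by $N^{o(1)}$ intervals of length $N^{-\delta+o(1)}$. The set of points for which this happens for infinitely many $J$ thus has Hausdorff dimension zero. At every other point, the sum in (12) has bounded expectation. This proves the rest of (i).

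For (iii), use (13) with $x=2J$ for the ordinary cells and with $x=\log(D_J+1)+2\log J$ for the exceptional ones. Outside an event of probability $O(J^{-2})$,
$$\max_\nu\Omega_\nu\ll\sqrt J+e^{C\Lambda_N}(\Lambda_N+\log J)^{1/2}\ll\sqrt J+e^{C'\Lambda_N}.$$
These probabilities are summable in $J$, and those excluded before (10) are summable in $n$. Now (12) and the Borel–Cantelli lemma give (iii). ∎

**Remark 1 :** Let $\gamma=0$ and $\omega(n)=o(\log\log n/\sqrt{\log n})$. Then (iii) gives $n^\beta\sup_p\Delta_n(p)\ll\sqrt{\log n}$ a.s. By Theorem 2 of Babu (1986), this is the exact order for independent observations. Thus both the hypothesis and the conclusion of his Theorem 3 are improved.

## 3. The minimax error

Fix a rate $\omega$ and $p\in[a,b]$. Consider all sequences with rate $\omega$ and marginal in $\mathcal F$. Let $R_n(p)$ be the infimum of the numbers $R$ for which some estimator of $f(F^{-1}(p))$, based on $X_1,\dots,X_n$, has error at most $R$ with probability at least $3/4$ for every such sequence. Define $R_n^*$ in the same way for the uniform error on $[a,b]$.

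**Theorem 2 :** *For every rate $\omega$ and all large $n$,*
$$n^{-\beta}e^{c\,\omega(n)\sqrt{\log n}}\ \ll\ R_n(p)\ \ll\ n^{-\beta}e^{C\Lambda_n},$$
$$n^{-\beta}\big((\log n)^\beta+e^{c\,\omega(n)\sqrt{\log n}}\big)\ \ll\ R_n^*\ \ll\ n^{-\beta}\big((\log n)^\beta+e^{C\Lambda_n}\big).$$
*In particular, $R_n(p)\ll n^{-\beta}$ if and only if $\omega(n)\sqrt{\log n}$ is bounded. The bound $R_n^*\ll(\log n/n)^\beta$ holds if $\omega(n)\sqrt{\log n}/\log\log n$ tends to zero, and fails if this ratio is unbounded.*

For the lower bound we take fractional noise (Hosking, 1981) with a small memory parameter, and restart it whenever its past becomes too informative about its future.

Let $0<d\le1/4$, and write
$$(1-x)^d=1-\sum_{s\ge1}\pi_sx^s,\qquad(1-x)^{-d}=\sum_{s\ge0}\psi_sx^s .$$
The coefficients are positive. The product formula for binomial coefficients gives, for $s\ge1$,
$$\pi_s\le ds^{-1-d},\qquad\sum_{l\ge s}\pi_l=1-\sum_{l<s}\pi_l\le s^{-d},\qquad\psi_s\le2ds^{d-1},\qquad\sum_{l<s}\psi_l\le2s^d.\tag{14}$$

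Let $e_t$ be independent standard normal variables. Put $\kappa=C_2d\sqrt{\log n}$, where $C_2\ge1$ is an absolute constant chosen below. The state $z_t=(z_t(1),z_t(2),\dots)$ lies in the ball of radius $\kappa$ in $\ell^2$. Given $z_{t-1}$, let
$$Y_t=z_{t-1}(1)+e_t,\qquad\tilde z_t(u)=z_{t-1}(u+1)+\pi_uY_t .$$
With probability $n^{-1/4}$, decided by an independent coin, set $z_t=0$. Also set $z_t=0$ if $\|\tilde z_t\|>\kappa$; we call this a *forced restart*. Otherwise set $z_t=\tilde z_t$. Running the recursion from the latest coin restart defines a stationary sequence $\{Y_t,\ t\in\mathbb Z\}$, whose law is invariant under a change of sign.

**Lemma 5 :** *Let $d=c_2\,\omega(n)/\sqrt{\log n}$, where $c_2$ is a small absolute constant, and let $n$ be large.*

(i) *For any two initial states $z_0$, the laws of $(Y_t)_{t\ge1}$ differ by at most $\omega(n)$ in total variation.*

(ii) *For $\sqrt n\le m\le n$ and $\theta>0$, the stationary laws of $(Y_1,\dots,Y_m)$ and $(Y_1+\theta,\dots,Y_m+\theta)$ differ by $O\big(\theta(mn^{-d/4})^{1/2}+1/n\big)$ in total variation.*

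*Proof* : Consider first the *free* recursion, which has $z_0=0$ and no restarts. It satisfies $Y_t=\sum_{s<t}\pi_sY_{t-s}+e_t$ and
$$z_t(u)=\sum_{s=0}^{t-1}G_{u,s}e_{t-s},\qquad G_{u,s}=\sum_{l=0}^s\pi_{u+l}\psi_{s-l}.$$
Split the last sum according as $u+l\ge(u+s)/2$ or not. By (14),
$$G_{u,s}\ll\frac d{u+s}\Big(\frac{u+s}u\Big)^d\le d\,u^{-1/4}(u+s)^{-3/4}.$$
Consequently
$$\sum_uG_{u,s}^2\ll\frac{d^2}{1+s},\qquad\sum_u\frac{G_{u,s}}{\sqrt u}\ll\frac d{\sqrt{1+s}},\qquad\sum_s\frac{G_{u,s}}{\sqrt{1+s}}\ll\frac d{\sqrt u}.$$
So the matrix with columns $s<2n$ has Hilbert–Schmidt norm $O(d\sqrt{\log n})$. By Schur's test its operator norm is $O(d)$. For a standard normal vector $e$, Gaussian concentration gives $P(\|Ge\|>\|G\|_{HS}+x\|G\|_{op})\le e^{-x^2/2}$. We may therefore choose $C_2$ so that the free recursion satisfies
$$P\big(\max_{t\le2n}\|z_t\|>\kappa\big)\ll n^{-3}.\tag{15}$$

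To prove (i), condition on the coins, and let $T\ge1$ be the time of the first coin restart. We may assume $T\le n$, since this fails with probability at most $\exp(-n^{3/4})$. The outputs after $T$ are independent of the earlier ones, and their law does not depend on $z_0$. It suffices to compare the law of $Y_1,\dots,Y_T$ with its law in the free recursion.

Let $\tau$ be the first forced restart. Let $\sigma$ be the first time at which there is a second forced restart or $|e_t|>3\sqrt{\log n}$. By (15), $P(\sigma<T)\ll n^{-3}$. For $t\le\min(\sigma,T)$, the conditional mean of $Y_t$ differs from $\sum_{s<t}\pi_sY_{t-s}$ by
$$z_0(t)-\tilde z_\tau(t-\tau)1_{\{t>\tau\}}.$$
If $\tau<\sigma$, then $\|\tilde z_\tau\|\le\kappa+2d(\kappa+3\sqrt{\log n})\ll\kappa$. So the squares of these differences sum to $O(\kappa^2)$.

Modify the process by using the conditional mean $\sum_{s<t}\pi_sY_{t-s}$ after time $\sigma$. This changes the law by $O(n^{-3})$. The modified law has Kullback–Leibler divergence $O(\kappa^2)$ from the free law. By Pinsker's inequality, the distance in (i) is $O(\kappa+n^{-3})$. Since $\kappa=C_2c_2\omega(n)$ and $\omega(n)\ge1/n$, (i) follows for small $c_2$.

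For (ii), let $Y^\circ$ be the sequence with coin restarts only. Apply (15) at each coin restart in $(-n,n]$. This shows that $Y=Y^\circ$ on $[1,m]$ outside an event of probability $O(n^{-2})$.

Condition on the coins and on $(Y_t^\circ)_{t\le0}$. Let $\nu_t$ be the smaller of $t$ and the time elapsed since the last coin restart before $t$. Adding $\theta$ to $Y_1^\circ,\dots,Y_m^\circ$ moves $e_t$ by $\theta(1-\sum_{s<\nu_t}\pi_s)\le\theta\nu_t^{-d}$. For $t>n^{1/8}$ we have $P(\nu_t\le n^{1/8})\le n^{-1/8}$. The divergence is therefore at most
$$\tfrac12\theta^2\sum_{t\le m}E\nu_t^{-2d}\le\theta^2\big(n^{1/8}+mn^{-1/8}+mn^{-d/4}\big)\ll\theta^2mn^{-d/4}.$$
Pinsker's inequality gives (ii). ∎

*Proof of Theorem 2* : The upper bounds follow from Theorem 1(ii), and from Theorem 1(iii) with $\gamma=\delta$.

For the lower bounds fix a smooth even function $w$, supported in $(-\frac12,\frac12)$, with $|w|\le w(0)=1$ and $\int w=0$. Take $d$ from Lemma 5. In this proof put $h=n^{-\delta(1-d/4)}$ and $I=[p-h/2,p+h/2]$.

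For $\theta\ge0$ define a stationary sequence as follows. Each time $t$ is independently declared a *visit* with probability $h$. If $t$ is not a visit, draw $X_t$ uniformly from $[0,1]\setminus I$. At a visit, advance the chain of Lemma 5 by one step, obtaining an output $Y$. Then draw $X_t$ from the density
$$h^{-1}\big(1+\operatorname{sign}(Y+\theta)\,w((x-p)/h)\big),\qquad x\in I .$$

The past affects the future only through the state of the chain. By Lemma 5(i), $\phi(t)\le\omega(n)\le\omega(t)$ for $t\le n$. A visit with a coin restart erases the state. Since $h\ge n^{-1/3}$, for large $n$ and $t>n$ we get
$$\phi(t)\le(1-hn^{-1/4})^{t-1}\le1/t\le\omega(t).$$
So the sequence has rate $\omega$.

Its marginal density on $[0,1]$ is $1+\mu\,w((x-p)/h)$, where $\mu=P(|Y|<\theta)$. As $Y$ is the sum of a standard normal variable and an independent variable bounded by $\kappa\le1$, we have $c\theta\le\mu\le\theta$ for $\theta\le1$. Since $w$ is even with integral zero, $F^{-1}(p)=p$ and $f(F^{-1}(p))=1+\mu$.

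Compare $\theta=0$ with $\theta=c_3h^{k-1}$. For small $c_3$ both marginals lie in $\mathcal F$. With probability tending to one there are at most $2nh$ visits among the times $1,\dots,n$. Also $\theta^2nh\,n^{-d/4}=c_3^2$. By Lemma 5(ii), the two laws of the sample differ by less than $1/2$ if $c_3$ is small and $n$ is large. Hence
$$R_n(p)\ge\mu/2\gg h^{k-1}=n^{-\beta}\exp\big(\tfrac14\beta c_2\,\omega(n)\sqrt{\log n}\big).$$

Clearly $R_n^*\ge R_n(p)$. The remaining bound $R_n^*\gg(\log n/n)^\beta$ comes from independent samples, by the classical argument (Tsybakov, 2009, Chapter 2). Take $h=(\log n/n)^\delta$ and the densities $1+c_3h^{k-1}w((x-p_l)/h)$, where the points $p_l\in[a,b]$ are spaced $h$ apart. Their density quantile functions are at least $c_3h^{k-1}$ apart in the uniform norm. Each sample has divergence at most $c_3^2\log n$ from a uniform sample. The number of densities is of order $1/h$, so Fano's inequality applies for small $c_3$.

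The last two assertions of the theorem follow from these bounds and the monotonicity of $\omega$. ∎

**Remark 2 :** If $\omega(n)=(\log n)^{-s}$ for large $n$, with $0<s<1/2$, then $\log(n^\beta R_n(p))$ and $\log(n^\beta R_n^*)$ are both of exact order $(\log n)^{1/2-s}$. We have not matched the constants $c$ and $C$. For this reason Theorem 2 does not decide the uniform problem when $\omega(n)$ is a constant multiple of $\log\log n/\sqrt{\log n}$.

## 4. The central limit theorem and the empirical process

The variance of a density quantile estimator can grow only over time scales between a power of $n$ and $n$. For the distribution function itself all scales contribute, and the criterion becomes a series.

**Theorem 3 :** *For a rate $\omega$ the following are equivalent.*

(i) $\sum_jj^{-1/2}\omega(2^j)<\infty$.

(ii) *For every sequence with rate $\omega$ and every $g$ with $Eg(X_0)^2<\infty$, $n^{-1}ES_n(g)^2$ has a finite limit $\sigma^2\ge0$, and $n^{-1/2}S_n(g)$ converges in law to $N(0,\sigma^2)$.*

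(iii) *For every sequence with rate $\omega$ and continuous marginal, $\sqrt n(V_n(t)-t)$ converges weakly in $D[0,1]$ to a continuous Gaussian process.*

*If (i) fails, there is a bounded centred sequence with rate $\omega$ and continuous marginal for which $n^{-1/2}(X_1+\dots+X_n)$ is not tight.*

The counterexample is built from the following lemma. Its control of mixing through squared changes in conditional laws is in the spirit of Johansson and Öberg (2003).

**Lemma 6 :** *Suppose that (i) fails. For any $\varepsilon>0$ and $A<\infty$ there is a stationary sequence $\{\xi_t\}$, invariant in law under a change of sign and with continuous marginal, such that $|\xi_t|\le2$, $\phi(t)\le\varepsilon\omega(t)$ for all $t$, and*
$$A\le V<\infty,\qquad\text{where }V=\sup_mm^{-1}E(\xi_1+\dots+\xi_m)^2 .$$

*Proof* : Put $\omega_l=\omega(2^{2^{l+2}})$ and $x_l=(\omega_l^2-\omega_{l+1}^2)^{1/2}$. By condensation $\sum2^{l/2}\omega_l=\infty$. Since $\omega_l\le\sum_{l'\ge l}x_{l'}$, also $\sum2^{l/2}x_l=\infty$.

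We shall choose $K\ge2$, then $l_1$, then $l_2$, each large. Put
$$r_j=\lambda x_l2^{-l/2}\quad\text{for }2^l\le j<2^{l+1},\ l_1\le l\le l_2,$$
and $r_j=0$ otherwise, with $\lambda$ fixed by $\sum r_j=1$. Then $\lambda\to0$ as $l_2\to\infty$, and for $m\ge0$
$$\sum_{2^j>m}r_j^2\le\lambda^2\omega\big((m+1)^2\big)^2.\tag{16}$$
Let $e_t$ be independent standard normal variables and $u(y)=\sqrt e\,\sin y$, so that $Eu'(e_t)=1$. Consider the recursion
$$Y_t=\mu_t+e_t,\qquad\xi_t=u(Y_t),$$
$$\mu_t=K\sum_jr_j2^{-j/2}\tanh(Z_{j,t}/K),\qquad Z_{j,t}=2^{-j/2}\sum_{s=1}^{2^j}\xi_{t-s}.$$

We first bound the mixing coefficients. Take two pasts which agree in their last $m$ places. Along any common continuation, their values of $\mu_t$ differ by at most $2K\sum_{2^j\ge m+t}r_j2^{-j/2}$. The squares of these differences sum to at most
$$4K^2\sum_{2^j,\,2^{j'}>m}r_jr_{j'}2^{-|j-j'|/2}\ll K^2\sum_{2^j>m}r_j^2 .$$
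By Pinsker's inequality and (16), the two laws of the whole future differ by at most
$$\eta_m=CK\lambda\,\omega\big((m+1)^2\big).$$
For large $l_2$ we have $\eta_0\le1/4$. The recursion has finite order, so it is then a uniformly ergodic Markov chain. Its stationary law is unique, hence invariant under a change of sign, and $V<\infty$.

Let $D(t)$ be the largest distance between the laws of $(Y_s)_{s>t}$ for two arbitrary pasts. A maximal coupling of the first $m$ outputs gives $D(t+m)\le\eta_m+\eta_0D(t)$. So $D(m^2)\le2\eta_m+\eta_0^{m+1}$. For $m=\lfloor\sqrt{t-1}\rfloor$ we have $t\le(m+1)^2\le4^m$, and therefore
$$\phi(t)\le D(t-1)\le2\eta_m+\eta_0/t\ll K\lambda\,\omega(t).$$
This is at most $\varepsilon\omega(t)$ for large $l_2$.

Next we bound $V$ from below by the Cramér–Rao argument. In the conditional density of $Y_1,\dots,Y_n$ given the past, integrate by parts in the direction $(1,\dots,1)$. This gives
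$$nEu'(Y_0)=E\Big(\sum_{t=1}^n\xi_t\ \sum_{t=1}^ne_t(1-\dot\mu_t)\Big),\qquad\dot\mu_t=\sum_{1\le s<t}\frac{\partial\mu_t}{\partial Y_s}.\tag{17}$$
The second sum is a martingale, and $|\dot\mu_t|\le2$. When $t$ exceeds the order of the recursion,
$$\dot\mu_t=\sum_jr_j\big(1-\tanh^2(Z_{j,t}/K)\big)\,2^{-j}\sum_{s=1}^{2^j}u'(Y_{t-s}).$$
As $l_1\to\infty$, $\sup|\mu_t|\to0$. So for large $l_1$, each of these averages of $u'$ is within $1/K$ of 1 in $L^2$, and $Eu'(Y_0)\ge1/2$. Since $\tanh^2x\le|x|$ and $EZ_{j,t}^2\le V$, it follows that $\|1-\dot\mu_t\|_2\le(\sqrt V+1)/K$.

Apply the Cauchy–Schwarz inequality to (17) and let $n\to\infty$. We get $\sqrt V(\sqrt V+1)\ge K/2$. Hence $V\ge A$ for large $K$. ∎

*Proof of Theorem 3* : Assume (i). By monotonicity $\omega(2^j)\ll j^{-1/2}$. Let $\Gamma_J$ be the larger of 1 and the supremum of $s_j(g)$ over $j\le J$ and all $g$ with $Eg(X_0)^2\le1$. It is finite. Fix such a $g$, let $J$ be a large power of 2, and put $K=J^{1/100}$. We claim that
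$$\sum_{J\le j<2J}|c_j(g,g)|\le\varepsilon_J\Gamma_{2J},\qquad\varepsilon_J=C\big(\omega(2^{J/2})\sqrt J+K^{-1/4}\big).\tag{18}$$

Write $g=g_{j1}+g_{j2}+g_{j3}$, by restricting $g$ to the sets where $2^{-j/2}|g|$ lies in $[0,\sqrt K]$, in $(\sqrt K,K]$ and in $(K,\infty)$. Put $G_j=|g_{j2}|+|g_{j3}|$. Summing geometric series gives
$$\sum_j2^{j/2}E|g_{j3}(X_0)|\ll K^{-1},\qquad\sum_j2^{j/2}EG_j(X_0)\ll K^{-1/2}.\tag{19}$$
Expand $c_j(g,g)$ by bilinearity. There are three kinds of terms.

The first is $c_j(g_{j1}+g_{j2},\,g_{j1}+g_{j2})$. It satisfies the bound in (18), by Lemma 2 with $i=J$ applied to $(g_{j1}+g_{j2})/\sqrt{12\Gamma_{2J}}$.

The second kind consists of $c_j(g_{j1},g_{j3})$ and $c_j(g_{j3},g_{j1})$. Each is of the form $EAB$, where $A$ and $B$ are centred block sums of $g_{j1}$ and $g_{j3}$, divided by $2^{j/2}$. By Lemma 1(i), $\|A\|_4\ll(K\Gamma_{2J})^{1/2}$, and $|A|\ll(K\Gamma_{2J})^{1/2}\log J$ outside an event of probability $J^{-8}$. Also $\|B\|_2^2\le\Gamma_{2J}$. Hence
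$$|EAB|\ll\Gamma_{2J}\sqrt K\big(2^{j/2}E|g_{j3}(X_0)|\log J+J^{-2}\big).$$
By (19) these terms sum to $O(\Gamma_{2J}K^{-1/4})$.

Each remaining term is at most
$$2^j\big(EG_j(X_0)\big)^2+\sum_{1\le t<2^{j+1}}t2^{-j}\,EG_j(X_0)G_j(X_t)$$
in absolute value. By (19) the first parts sum to $O(1/K)$. For the second parts let
$$E_l=\{2^{(l-1)/2}<|g|\le2^{l/2}\},\qquad p_l=P(X_0\in E_l),\qquad y_l=2^lp_l,$$
so that $\sum y_l\le2$. The sum of the second parts over $j$ is $\ll\sum_{l,l'}2^{(l+l')/2}\Pi_{l,l'}$, where
$$\Pi_{l,l'}=\sum_{1\le t\le T}\min(1,t2^{-J})\,P(X_0\in E_l,\ X_t\in E_{l'}),\qquad T=\lfloor2^{1+\min(l,l')}/K\rfloor .$$
Note that $Tp_l$ and $Tp_{l'}$ are at most $4/K$. We bound $\Pi_{l,l'}$ in two ways.

The lags $t<2^{J/4}$ contribute at most $2^{-J/2}p_l$. Given $M_0$, the probability of a visit to $E_{l'}$ at one of the other lags is at most $\omega(2^{J/4})+4/K\ll1/K$. After the first such visit, the expected number of further visits is bounded, by Lemma 1(ii). Thus
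$$2^{(l+l')/2}\Pi_{l,l'}\ll K^{-1}2^{(l'-l)/2}y_l.\tag{20}$$
Next let $N_l$ count the visits to $E_l$ at times $1,\dots,2T$. By stationarity and Lemma 1(ii),
$$T\Pi_{l,l'}\le EN_lN_{l'}\le\|N_l\|_4\|N_{l'}\|_{4/3}\ll Tp_l^{1/4}p_{l'}^{3/4}.$$
Thus
$$2^{(l+l')/2}\Pi_{l,l'}\ll2^{(l-l')/4}(y_l+y_{l'}).\tag{21}$$
Use (20) when $2^{l'-l}\le K$ and (21) otherwise. The total is $O(K^{-1/4})$, and (18) is proved.

By (i), the numbers $\varepsilon_J$ are summable over powers of 2. By (1) and (18), $\Gamma_{2J}\le\Gamma_J+\varepsilon_J\Gamma_{2J}$. So $\Gamma_J$ is bounded, $s_j(g)$ converges to some $\sigma^2$, and for every square integrable $g$
$$ES_n(g)^2\ll n\,Eg(X_0)^2.\tag{22}$$

For general $n$, fix $m$ and choose $j$ with $m2^j\le n<2m2^j$. Cut $S_n(g)$ into blocks of length $2^j$ and a remainder, whose variance is $O(n/m)$. As in (2), the covariance of two distinct blocks is $o(2^j)$. Letting $n\to\infty$ and then $m\to\infty$, we get $n^{-1}ES_n(g)^2\to\sigma^2$.

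Ibragimov (1962) proved that the standardized sums of a stationary φ-mixing sequence are asymptotically normal if the terms have a finite moment of order greater than 2 and the variances tend to infinity. This gives (ii) for bounded $g$, the case $\sigma=0$ being trivial. Truncation and (22) give it for all $g$.

For (iii), convergence of the finite-dimensional laws follows from (ii). By (22), inequality (13) holds at every level $i$ with bounded $W_\nu$. Fix $i$, take $x=2i$ and let $N\to\infty$. The largest oscillation of $\sqrt n\,\alpha_n$ on a cell is then $O(\sqrt i\,2^{-i/2})$, outside an event of probability at most $2^{i+1}e^{-2i}$. This proves asymptotic equicontinuity, and hence (iii).

Finally suppose that (i) fails. Take independent sequences $\xi^{(l)}$, $l\ge1$, from Lemma 6, with $\varepsilon=2^{-l}$ and $V=V_l\ge l4^l$. Put
$$X_t=\sum_l2^{-l}\xi_t^{(l)}.$$
This sequence is bounded and centred, has rate $\omega$, and has a continuous marginal.

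Choose $n_l$ so that $\Sigma_l=\sum_{t=1}^{n_l}\xi_t^{(l)}$ has variance at least $n_lV_l/2$. By Lemma 1(i), $E\Sigma_l^4\ll(n_lV_l)^2$. The Paley–Zygmund inequality gives $P(|\Sigma_l|\ge\frac12\sqrt{n_lV_l})\ge c$. The other components contribute an independent symmetric variable, so
$$P\Big(|X_1+\dots+X_{n_l}|\ge\tfrac12\sqrt{l\,n_l}\Big)\ge c/2\qquad\text{for all }l .$$
Thus the normalized sums are not tight, and (ii) fails. As $X_t$ is bounded and centred, $|X_1+\dots+X_n|\ll n\sup|F_n-F|$, so (iii) fails too. ∎

**Remark 3 :** For $\phi(n)=O((\log n)^{-s})$, Theorem 3 replaces Ibragimov's requirement $s>2$ by $s>1/2$, and shows that $s=1/2$ is not enough. At $s=1/2$ the empirical distribution function can fail to be $\sqrt n$-consistent, although by Theorem 2 the density quantile function is still estimated at the rates of the independent case. Theorem 3 concerns the norming $\sqrt n$ and allows $\sigma=0$. It does not settle Ibragimov's conjecture on norming by the standard deviation.
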